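\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\Bias}{\mathsf{B}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The exact worst-case bias of entropic Brenier maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

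\begin{document}
\maketitle

\begin{abstract}
We determine how far an entropic Brenier map with regularization $\eps$ can be from the Brenier map when the target is an arbitrary measure on the unit ball. Suppose that the source density is bounded above and below on a convex body in dimension at least two. If it is log-concave, the worst-case squared $L^2$ error is of exact order $\eps\sqrt{\log(1/\eps)}$. If its logarithm is within $\theta$ of a concave function, the error is at most of order $\eps\sqrt{\log(1/\eps)}+\theta\sqrt\eps$, and this is tight in both parameters. In particular, the order-$\eps$ bound known for each discrete target is never uniform in the target for a H\"older source, and it can fail by a power of $\eps$. This answers a question arising from the work of Divol, Niles-Weed, and Pooladian (2024).
\end{abstract}

\section{Introduction}
Let $\rho$ be a probability density on $\R^d$ and let $\mu$ be a probability measure, both compactly supported. The \emph{Brenier map} $T_0^\mu$ is the gradient of a convex function that pushes $\rho$ forward to $\mu$ \citep{Bre91}. In computations it is usually replaced by the \emph{entropic Brenier map} $T_\eps^\mu$, the conditional mean of the entropic optimal coupling with parameter $\eps>0$. The error made by this replacement is called the \emph{bias}.

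How large can the bias be if nothing is known about the target? That is, what is the order of
\begin{equation}\label{eq:B}
\Bias_\rho(\eps)\defeq\sup\bigl\{\|T_\eps^\mu-T_0^\mu\|_{L^2(\rho)}^2:\ \mu\text{ is supported in }B(0;1)\bigr\}
\end{equation}
as $\eps\to0$? The supremum includes targets with disconnected or lower-dimensional support, and discrete targets with arbitrarily many atoms.

Two very different special cases suggest the answer $\eps$. The squared bias is $O(\eps)$ when $T_0^\mu$ is Lipschitz and the marginals have finite entropy \citep{MS25}. It is also $O(\eps)$ when $\rho$ is H\"older continuous and $\mu$ is discrete, with a constant that depends on the number, masses and positions of the atoms \citep{PDN23}.

\citet{DNP24} showed why it matters whether this constant is uniform. They proved that $\mu\mapsto T_\eps^\mu$ is Lipschitz for the $2$-Wasserstein distance, with a tight constant of order $1/\eps$, and combined this with the semi-discrete bias bound to obtain a $W_2^{1/3}$ stability estimate for Brenier maps. The bias is the only reason that their estimate is confined to well-behaved discrete targets. They conjectured that the coefficient of $\eps$ in the squared bias is bounded over all discrete measures. To remove the restriction on the targets, one needs the non-asymptotic form of this conjecture,
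\begin{equation}\label{eq:question}
\Bias_\rho(\eps)\lesssim\eps\,.
\end{equation}

\subsection*{Contributions}
We show that \eqref{eq:question} is false and find the correct order. We work in dimension $d\ge2$, with sources that are bounded above and below on a convex body.

First, for \emph{every} such source that is log-concave,
\[
\Bias_\rho(\eps)\asymp\eps\sqrt{\log(1/\eps)}\,;
\]
see Corollary~\ref{cor:logconcave}. The lower bound uses discrete targets and holds for every H\"older source. Thus \eqref{eq:question} fails for all the sources treated in the semi-discrete theorem of \citet{DNP24}. Their conjecture is true if $\eps\to0$ is taken before the supremum over $\mu$ (Remark~\ref{rmk:conj}), so these two operations do not commute.

Second, we quantify the role of log-concavity. Among sources on a cube whose log-density is within $\theta\in[0,1]$ of a constant,
\[
\sup_\rho\Bias_\rho(\eps)\asymp\eps\sqrt{\log(1/\eps)}+\theta\sqrt\eps\,;
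\]
see Corollary~\ref{cor:theta}. The worst-case $L^2$ error therefore passes from $\eps^{1/2}\log^{1/4}(1/\eps)$ to $\eps^{1/4}$. H\"older continuity does not prevent the loss of a power: for each $\alpha\in(0,1)$ we give a fixed $\alpha$-H\"older source with $\Bias_\rho(\eps)\gtrsim\eps^{(1+\alpha)/2}$.

Informally, the logarithm arises as follows. Fine structure in the target changes the entropic potential, relative to the Brenier potential, by about $\eps$. Next to a discontinuity of $T_0^\mu$, such changes can be made at $\log(1/\eps)$ different scales, and they add up like a random walk. They displace the discontinuity by $\eps\sqrt{\log(1/\eps)}$. The upper bound shows that no arrangement does worse. It rests on a weighted Bochner inequality for the conditional laws of the entropic coupling, with weights built from partial Legendre transforms of the potential.

\section{Background on optimal transport}
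Throughout, $\mu$ is supported in $B(0;1)$ and the source satisfies the following assumption.
\begin{description}
\item[(A)] The density $\rho$ is supported on a convex body $\Omega\subset B(0;\Lambda)$, and $\Lambda^{-1}\le\rho\le\Lambda$ on $\Omega$.
\end{description}
The letters $c$ and $C$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on $d$ and $\Lambda$.

\subsection{Optimal transport}
We write $T_0^\mu=\nabla\phi_0$, where $\phi_0$ is convex and $1$-Lipschitz. It is unique on $\Omega$ up to a constant. When $\mu$ has finite support $\cY$, it has the form $\phi_0(x)=\max_{y\in\cY}\{\langle x,y\rangle-\psi_0(y)\}$. The set on which $y$ attains the maximum is the \emph{Laguerre cell} of $y$, and its $\rho$-measure is $\mu(y)$.

\subsection{Entropic optimal transport}
The entropic optimal coupling $\pi_\eps$ minimizes $\int\frac12\|x-y\|^2\dd\pi+\eps\,\mathrm{KL}(\pi\|\rho\otimes\mu)$ over couplings of $\rho$ and $\mu$. It is the unique coupling of the form
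\[
\dd\pi_\eps=\gamma_\eps\dd\rho\dd\mu\,,\qquad\gamma_\eps(x,y)=e^{(\langle x,y\rangle-\phi_\eps(x)-\psi_\eps(y))/\eps}\,.
\]
The potential $\phi_\eps$ is smooth, convex and $1$-Lipschitz. If $(X,Y)\sim\pi_\eps$, then
\[
T_\eps^\mu(x)=\nabla\phi_\eps(x)=\E[Y|x]\,,\qquad\nabla^2\phi_\eps(x)=\eps^{-1}\Cov(Y|x)\,.
\]
Moreover $T_\eps^\mu\to T_0^\mu$ in $L^2(\rho)$, because the convex potentials converge \citep{NW22}. For a function $g$ of $y$, write $\bar g(x)\defeq\E[g(Y)|x]$. Since $\nabla\bar g=\eps^{-1}\Cov(g(Y),Y|x)$, every vector $\zeta$ satisfies
\begin{equation}\label{eq:CS}
\langle\zeta,\nabla\bar g\rangle^2\le\Var(g|x)\cdot\eps^{-1}\nabla^2\phi_\eps[\zeta,\zeta]\,.
\end{equation}

Two further facts are used in the lower bounds. Multiplying the target points and $\eps$ by the same factor multiplies both maps by that factor. Also, one may prescribe the potential instead of the target: for any finite set $\cY$ and weights $b_y>0$,
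\begin{equation}\label{eq:prescribe}
\phi_\eps(x)=\eps\log\sum_{y\in\cY}b_ye^{\langle x,y\rangle/\eps}
\quad\text{is the potential for}\quad
\mu(y)\defeq\int b_ye^{(\langle x,y\rangle-\phi_\eps(x))/\eps}\dd\rho(x)\,.
\end{equation}

\subsubsection*{Related work in entropic optimal transport}
\paragraph{Regular or discrete targets.} Bias bounds under regularity assumptions on the Brenier map or on both marginals appear in \citet{PN21,CPT23,MS25,LR25,GMS26}. The semi-discrete case is studied by \citet{ANS22,Del22,PDN23}. Like \citet{Del22}, we differentiate the potentials with respect to the regularization parameter. Log-concavity of conditional entropic couplings is also the basic tool of \citet{CP23}.

\paragraph{Arbitrary targets.} The $W_2^{1/3}$ stability of Brenier maps has recently been proved without entropic regularization, for uniform sources by \citet{OAI26} and for log-concave sources by \citet{LM26,Ruan26,WW26b}. These results compare two unregularized maps. Arguments that control the map by a duality gap, as in \citet{WW26a}, apply to much rougher sources and lead to the exponent $1/4$. We therefore do not claim the upper exponent $1/4$ by itself as new. What is new is the exact order in $\eps$ and $\theta$, together with the lower bounds.

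\subsection{A weighted Bochner inequality}
We will apply the following form of Reilly's formula to each conditional law of $X$ given $Y$. The underlying identity is used for the linearized Monge--Amp\`ere equation by \citet[Equation (4)]{WW26b}, who adapt an argument of \citet{LM26}. Its use on a single log-concave measure is the $L^2$ method behind dimensional Brascamp--Lieb inequalities \citep{Ngu14,BGG18}.

Let $\Omega$ be a smooth convex body and let $U$ be smooth on $\Omega$. For a vector field $\zeta$, put $\delta_U\zeta\defeq\langle\zeta,\nabla U\rangle-\dv\zeta$. If $\zeta$ is tangent to $\partial\Omega$, then
\begin{equation}\label{eq:ibp}
\int_\Omega f\,\delta_U\zeta\;e^{-U}=\int_\Omega\langle\zeta,\nabla f\rangle\,e^{-U}\,.
\end{equation}

\begin{lemma}\label{lem:bochner}
Let $\zeta$ be a smooth gradient field tangent to $\partial\Omega$, let $F=\delta_U\zeta$, and let $\omega\ge0$ be smooth. Then
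\[
\int_\Omega\Bigl(\omega\|\nabla\zeta\|_{\rm HS}^2+(\omega\nabla^2U-\nabla^2\omega)[\zeta,\zeta]\Bigr)e^{-U}
\le\int_\Omega\bigl(\omega F^2-2F\langle\zeta,\nabla\omega\rangle\bigr)e^{-U}\,.
\]
\end{lemma}
\begin{proof}
All integrals are against $e^{-U}$. By \eqref{eq:ibp}, $\int\omega F^2=\int F\langle\zeta,\nabla\omega\rangle+\int\omega\langle\zeta,\nabla F\rangle$. Put $\xi=(\nabla\zeta)\zeta$. Direct differentiation gives
\[
\langle\zeta,\nabla F\rangle=\nabla^2U[\zeta,\zeta]+\|\nabla\zeta\|_{\rm HS}^2+\delta_U\xi\,.
\]
On $\partial\Omega$, the outward normal component of $\xi$ is minus the second fundamental form evaluated at $\zeta$, so it is nonpositive. Hence
\[
\int\omega\,\delta_U\xi\ge\int\langle\xi,\nabla\omega\rangle
=\int\bigl\langle\zeta,\nabla\langle\zeta,\nabla\omega\rangle\bigr\rangle-\int\nabla^2\omega[\zeta,\zeta]\,.
\]
By \eqref{eq:ibp}, the first integral on the right equals $\int F\langle\zeta,\nabla\omega\rangle$.
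\end{proof}

\section{Main results}
We measure the failure of log-concavity by
\[
\theta(\rho)\defeq\inf\bigl\{\|\log\rho+V\|_{L^\infty(\Omega)}:\ V\text{ convex on }\Omega\bigr\}\le\log\Lambda\,.
\]

\begin{theorem}[Uniform bias bound]\label{thm:upper}
Suppose that $\rho$ satisfies \textbf{(A)}. Then for all $0<\eps\le1$,
\[
\Bias_\rho(\eps)\le C\Bigl(\eps\sqrt{\log(e/\eps)}+\theta(\rho)\sqrt\eps\Bigr)\,.
\]
\end{theorem}

The next two theorems show that neither term can be improved. They are proved in Section~\ref{sec:lower}, using finitely supported targets.

\begin{theorem}[The logarithm is always present]\label{thm:log}
Let $d\ge2$. Suppose that $\rho$ satisfies \textbf{(A)} and is H\"older continuous on some ball contained in $\Omega$. Then there is $c_\rho>0$ such that $\Bias_\rho(\eps)\ge c_\rho\,\eps\sqrt{\log(1/\eps)}$ for all small $\eps$.
\end{theorem}

\begin{theorem}[Loss of a power]\label{thm:power}
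Let $d\ge2$ and $\Omega=[-1,1]^d$.
\begin{enumerate}
\item There are absolute constants $c,\eps_0>0$ such that, whenever $\eps\le\eps_0$ and $\sqrt\eps\le\theta\le1$, some smooth density with $|\log(2^d\rho)|\le\theta$ satisfies $\Bias_\rho(\eps)\ge c\,\theta\sqrt\eps$.
\item For every $\alpha\in(0,1)$, some $\alpha$-H\"older density with $\frac12\le2^d\rho\le\frac32$ satisfies $\Bias_\rho(\eps)\ge c_\alpha\,\eps^{(1+\alpha)/2}$ for all small $\eps$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Exact bias for log-concave sources]\label{cor:logconcave}
If $d\ge2$ and $\rho$ is log-concave and satisfies \textbf{(A)}, then $\Bias_\rho(\eps)\asymp\eps\sqrt{\log(1/\eps)}$ as $\eps\to0$.
\end{corollary}
\begin{proof}
Here $\theta(\rho)=0$, and $\rho$ is locally Lipschitz in the interior of $\Omega$.
\end{proof}

\begin{corollary}[Exact bias near the uniform source]\label{cor:theta}
Let $d\ge2$. For small $\eps$ and all $\theta\in[0,1]$, the supremum of $\Bias_\rho(\eps)$ over densities on $[-1,1]^d$ with $|\log(2^d\rho)|\le\theta$ is comparable to $\eps\sqrt{\log(1/\eps)}+\theta\sqrt\eps$, with constants depending only on $d$.
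\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, apply Theorem~\ref{thm:log} to the uniform density, and apply Theorem~\ref{thm:power} when $\theta\ge\sqrt\eps$.
\end{proof}

\begin{remark}[Couplings]
The same rates hold for $\int\|y-T_0^\mu(x)\|^2\dd\pi_\eps$. This quantity exceeds the squared bias by $\eps\int\Delta\phi_\eps\dd\rho$, which is at most $\eps\Lambda|\partial\Omega|$ by the divergence theorem.
\end{remark}

\begin{remark}[The asymptotic conjecture]\label{rmk:conj}
Fix a H\"older source and a discrete target with atoms $y_j$, masses $\mu_j$ and Laguerre cells $L_j$. Up to a common constant, $\psi_\eps(y_j)-\eps\log\mu_j=\psi_0(y_j)+o(\eps)$ \citep{ANS22,Del22}. The shift by $\eps\log\mu_j$ appears because those papers take counting measure as the reference. With this shift included, the computation of \citet[Remark 4.2]{DNP24} has $\log2$ in place of the unbounded factor $\log(1+\mu_j/\mu_i)$:
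\[
\limsup_{\eps\to0}\eps^{-1}\|T_\eps^\mu-T_0^\mu\|^2_{L^2(\rho)}\le\log2\sum_{i\ne j}\|y_i-y_j\|\int_{L_i\cap L_j}\rho\dd\mathcal H^{d-1}\,.
\]
The sum is at most $2\Lambda$ times the mass of the measure $\Delta\phi_0$ in the interior of $\Omega$, hence at most $2\Lambda|\partial\Omega|$. So the limiting coefficient is bounded uniformly in $\mu$, although \eqref{eq:question} fails.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}}
We bound the speed of the curve $t\mapsto\nabla\phi_t$, $0<t\le\eps$, after smoothing it along lines. The proof is divided into three propositions.

\paragraph{Reductions.} It suffices to prove the bound with $\theta(\rho)$ replaced by an arbitrary $\theta\in(\theta(\rho),\theta(\rho)+1]$. Exhaust the interior of $\Omega$ by smooth convex bodies, condition $\rho$ on them, and approximate $\mu$ weakly by finitely supported measures. The corresponding potentials, entropic or not, are convex and $1$-Lipschitz. By Arzel\`a--Ascoli and uniqueness they converge on $\Omega$ up to constants, so their gradients converge almost everywhere and the bias converges. On each smaller body, a convex function on $\Omega$ is a uniform limit of smooth convex functions.

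We may therefore assume that $\Omega$ is smooth, that $\mu$ has finite support, and that $|\log\rho+V|\le\theta$ for a smooth convex $V$. In particular $|V|\le C$. Set
\[
\kappa\defeq\eps\sqrt{\log(e/\eps)}+\theta\sqrt\eps\ge\eps\,.
\]
We may assume $\kappa\le1$, since the squared bias is at most $4$.

Fix a coordinate direction and write $x=(x^\perp,s)$, where $s$ is that coordinate. A \emph{chord} is the intersection of $\Omega$ with a line on which $x^\perp$ is constant. A prime denotes $\partial_s$.

\paragraph{The derivative of the potential.} By the implicit function theorem, the potentials are smooth in $t>0$ once the additive constant is fixed. Fix $t\in(0,\eps]$ and write $\phi=\phi_t$, $\pi=\pi_t$ and $w=\partial_t\phi_t$. Call a function \emph{additive} if it has the form $f(x)+g(y)$ with $f\in L^2(\Omega)$. We have
\[
t\,\partial_t\gamma_t=-\gamma_t\,(\log\gamma_t+w+\partial_t\psi_t)\,.
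\]
The marginals do not depend on $t$, so the bracket is orthogonal in $L^2(\pi)$ to all additive functions. Now $-\log\gamma_t$ differs by a function of $y$ from
\[
G(x,y)\defeq t^{-1}\Bigl(\phi(x)-\langle x,y\rangle-\min_{z\in\Omega}\{\phi(z)-\langle z,y\rangle\}\Bigr)\,.
\]
Hence, for some $v$, the function $w(x)+v(y)$ is the orthogonal projection of $G$ onto the additive functions in $L^2(\pi)$.

Let $\pi^0$ be the finite measure with first marginal $e^{-V}\mathbf 1_\Omega\dd x$ and with the same conditional law of $Y$ given $X$ as $\pi$. Let $w^0(x)+v^0(y)$ be the projection of $G$ onto the additive functions in $L^2(\pi^0)$. The first proposition compares $w$ with $w^0$.

\begin{prop}\label{prop:split}
There is a function $R$ with $\int_\Omega R^2\dd x\le C\theta^2$ such that, for almost every chord $I$ and every Lipschitz function $m$ on $I$ vanishing at both ends,
\[
\Bigl(\int_I(w-w^0)\,m'\dd s\Bigr)^2\le\int_IR^2\dd s\int_I\bigl(m'^2+t^{-1}m^2\phi''\bigr)\dd s\,.
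\]
\end{prop}
\begin{proof}
Each $G(\cdot,y)$ is convex on $\Omega$ with minimum $0$. Thus $|\{G\le\lambda\}|\le\lambda^d|\{G\le1\}|$ for $\lambda\ge1$, which gives $\int_\Omega G^2e^{-G}\dd x\le C\int_\Omega e^{-G}\dd x$. By \textbf{(A)}, $\|G\|_{L^2(\pi)}\le C$.

Put $g=v-v^0$ and $Z(x,y)=(w-w^0)(x)+g(y)$. The two orthogonality relations give
\[
\int Z^2\dd\pi^0=\int Z\,(w+v-G)\Bigl(1-\frac{\dd\pi}{\dd\pi^0}\Bigr)\dd\pi^0\le C\theta\,\|Z\|_{L^2(\pi^0)}\,.
\]
So $R^2\defeq\E[Z^2|x]$ has integral at most $C\theta^2$. With $\bar Z=\E[Z|x]$ we have $w-w^0=\bar Z-\bar g$ and $R^2=\bar Z^2+\Var(g|x)$. Therefore $\int_I(w-w^0)m'=\int_I(\bar Zm'+\bar g'm)$, and the claim follows from \eqref{eq:CS} and Cauchy--Schwarz.
\end{proof}

The second proposition is the main estimate. Its constant depends on neither $t$ nor $\mu$.

\begin{prop}\label{prop:weighted}
Let $W\ge\kappa$ be a bounded function on $\Omega$ such that $2\phi-W$ is convex. Let $m$ be a measurable function on $\Omega$ that is uniformly Lipschitz along chords and vanishes at their ends. Then
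\[
\Bigl(\int_\Omega w^0m'\dd x\Bigr)^2\le C\int_\Omega\frac{\dd x}{W}\ \int_\Omega\Bigl(\frac{W^3}{\kappa^2}\,m'^2+m^2\phi''\Bigr)\dd x\,.
\]
\end{prop}
\begin{proof}
Approximating $2\phi-W$ from below by smooth convex functions, boundedly and almost everywhere, we may assume that $W$ is smooth. In this proof, integrals with no indicated measure are against $\pi^0$.

\emph{Step 1: a dual problem.} Let $h(x)$ satisfy $\int h=0$. The form $\int\Cov(g,\tilde g|x)$ is positive definite on functions of $y$ modulo constants. Hence there is a function $g$ of $y$ with
\begin{equation}\label{eq:dual}
\int\Cov(g,\tilde g|x)=\int h(x)\tilde g(y)\qquad\text{for all }\tilde g\,.
\end{equation}
Put $F_1=\bar g(x)-g(y)$ and $F=h+F_1$. We claim that
\begin{equation}\label{eq:claim}
\Bigl(\int w^0h\Bigr)^2\le C\int\frac1W\ \int\Bigl(\frac{W^3}{\kappa^2}h^2+tF_1^2\Bigr)\,.
\end{equation}
Both sides are continuous in $h\in L^2$, so we may take $h$ smooth.

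The measure $\pi^0(\dd x,y)$ is proportional to $e^{-U_y}\dd x$, where $U_y=G(\cdot,y)+V$ satisfies $\nabla^2U_y\succeq t^{-1}\nabla^2\phi$. By \eqref{eq:dual}, $F(\cdot,y)$ has mean zero for this measure. Solving a Neumann problem for each $y$ gives a smooth gradient field $\zeta(\cdot,y)$, tangent to $\partial\Omega$, with $\delta_{U_y}\zeta=F$.

The function $F$ is additive, with conditional mean $h$ given $x$ and conditional mean $0$ given $y$. Using \eqref{eq:ibp} with $f=U_y$ and with $f=1$, we obtain
\begin{equation}\label{eq:rep}
\int w^0h=\int GF=\int U_yF-\int Vh=\int\dv\zeta-\int Vh\,.
\end{equation}

\emph{Step 2: summing the Bochner inequalities.} Let $\omega\ge0$ be a smooth function of $x$. By \eqref{eq:ibp} with $f=\omega F_1$,
\[
\int F_1\langle\zeta,\nabla\omega\rangle=\int\omega FF_1-\int\omega\langle\zeta,\nabla\bar g\rangle\,.
\]
Apply Lemma~\ref{lem:bochner} for each $y$, sum, and insert this identity. Since $F^2-2FF_1=h^2-F_1^2$, the result is
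\begin{multline*}
\int\bigl(\omega\|\nabla\zeta\|^2_{\rm HS}-\nabla^2\omega[\zeta,\zeta]\bigr)
\le\int\bigl(\omega h^2-2h\langle\zeta,\nabla\omega\rangle\bigr)\\
+\int\omega\bigl(2\langle\zeta,\nabla\bar g\rangle-t^{-1}\nabla^2\phi[\zeta,\zeta]-F_1^2\bigr)\,.
\end{multline*}
By \eqref{eq:CS}, $2\langle\zeta,\nabla\bar g\rangle-t^{-1}\nabla^2\phi[\zeta,\zeta]\le\Var(g|x)=\E[F_1^2|x]$. The last integral is therefore nonpositive, and
\begin{equation}\label{eq:summed}
\int\omega\|\nabla\zeta\|^2_{\rm HS}\le\int\bigl(\nabla^2\omega[\zeta,\zeta]+\omega h^2-2h\langle\zeta,\nabla\omega\rangle\bigr)\,.
\end{equation}
Lemma~\ref{lem:bochner} with $\omega=1$ also gives
\begin{equation}\label{eq:energy}
\int\nabla^2\phi[\zeta,\zeta]\le t\int F^2=t\int(h^2+F_1^2)\,.
\end{equation}

\emph{Step 3: the choice of $\omega$.} Take $\omega=2W-\kappa^2/W$. Then $W\le\omega\le2W$ and $|\langle\zeta,\nabla\omega\rangle|\le3|\langle\zeta,\nabla W\rangle|$. Since $\nabla^2W\preceq2\nabla^2\phi$,
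\[
\nabla^2\omega[\zeta,\zeta]\le6\,\nabla^2\phi[\zeta,\zeta]-2\kappa^2W^{-3}\langle\zeta,\nabla W\rangle^2\,.
\]
The negative term absorbs the cross term in \eqref{eq:summed} at the price of $\frac92W^3h^2/\kappa^2$. Using \eqref{eq:energy} and $t\le\kappa\le W$, we find
\[
\int W\|\nabla\zeta\|_{\rm HS}^2\le C\int\Bigl(\frac{W^3}{\kappa^2}h^2+tF_1^2\Bigr)\,.
\]
Cauchy--Schwarz with the weight $W$, applied to both terms of \eqref{eq:rep}, now proves \eqref{eq:claim}.

Finally take $h=e^Vm'$. By \eqref{eq:dual} with $\tilde g=g$ and by \eqref{eq:CS},
\[
\int F_1^2=-\int_\Omega m\,\bar g'\dd x\le C\Bigl(\int F_1^2\Bigr)^{1/2}\Bigl(t^{-1}\int_\Omega m^2\phi''\dd x\Bigr)^{1/2}.
\]
Thus $t\int F_1^2\le C\int_\Omega m^2\phi''\dd x$, and the proposition follows from \eqref{eq:claim}.
\end{proof}

\paragraph{Smoothing along chords.} On a chord $I$, define for $a\in\R$
\[
D(s,a)\defeq\phi(s)-as-\min_{u\in I}\{\phi(u)-au\}\ge0\,.
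\]
The minimum is a convex function of $x^\perp$, so $\phi-D(\cdot,a)$ is convex on $\Omega$. Proposition~\ref{prop:weighted} therefore applies to the weights
\[
W_{a,J}\defeq\kappa+D(\cdot,a+J)+D(\cdot,a-J)\,,\qquad|a|\le1,\quad J\in\{1,\tfrac12,\tfrac14,\dots\}\,.
\]

Let $\nu_a$ be the probability density on $I$ proportional to $e^{-D(\cdot,a)/\kappa}$, with mean $s_a$ and standard deviation $\ell_a$. Since $\partial_as_a=\ell_a^2/\kappa$, the map $a\mapsto s_a$ is a diffeomorphism from $\R$ onto the interior of $I$. Let $p_t$ be its inverse, truncated to $[-1,1]$. This is our smoothed version of $\phi_t'$. Finally, let $m_a$ be the function that vanishes at both ends of $I$ and satisfies $m_a'=(s-s_a)\nu_a/\ell_a$.

\begin{prop}\label{prop:chord}
The following hold on every chord $I$ of length at least $\kappa$.
\begin{enumerate}
\item[(i)] $\int_I(p_t-\phi_t')^2\dd s\le C\kappa$.
\item[(ii)] $\int_I(\partial_tp_t)^2\dd s\le\kappa^{-1}\int_{-1}^1\bigl(\int_Iw\,m_a'\dd s\bigr)^2\dd a$.
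\item[(iii)] For $|a|\le1$ there is a dyadic $J=J(a,I)\le1$, determined by $\ell_a$, such that
\[
\int_I\bigl(\kappa^{-2}W_{a,J}^3\,m_a'^2+m_a^2\phi''\bigr)\dd s\le CJ\,.
\]
\item[(iv)] $\int_{-1}^1\sum_JJ\int_IW_{a,J}^{-1}\dd s\dd a\le C\log(e/\kappa)$.
\end{enumerate}
\end{prop}
\begin{proof}
A log-concave density on $\R$ with standard deviation $\ell$ has its maximum between $1/(\sqrt{12}\,\ell)$ and $1/\ell$, and its value at the mean is at least $1/e$ times the maximum \citep{Fra97,LV07}. Hence $D(s_a,a)\le\kappa$, and $\{D(\cdot,a)\le2\kappa\}$ has length at most $C_0\ell_a$, where $C_0=e^2\sqrt{12}$. By convexity,
\begin{equation}\label{eq:lc}
|s-s_a|\le C_0\ell_a\bigl(1+D(s,a)/\kappa\bigr)\,,\qquad
|m_a'(s)|\le\frac{C_0}{\ell_a}\bigl(1+D(s,a)/\kappa\bigr)e^{-D(s,a)/\kappa}\,.
\end{equation}

For $\lambda>0$, let $L_\lambda(s)$ be the length of the interval $A_\lambda(s)=\{a\in[-2,2]:D(s,a)\le\lambda\}$. We first show that
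\begin{equation}\label{eq:L}
\int_IL_\lambda^2\dd s\le144\,\lambda\,.
\end{equation}
Let $S_a$ be the set of $s$ for which $a$ lies in the middle third of $A_\lambda(s)$. For all $s,u,a,b$,
\[
(b-a)(u-s)=D(s,b)+D(u,a)-D(s,a)-D(u,b)\le D(s,b)+D(u,a)\,.
\]
Taking $s,u\in S_a$ and $b=a\pm L_\lambda(s)/3$ gives $L_\lambda(s)|u-s|\le6\lambda$. So $|S_a|\sup_{S_a}L_\lambda\le12\lambda$. Since $\int_IL_\lambda^2=3\int_{-2}^2\int_{S_a}L_\lambda\dd s\dd a$, this proves \eqref{eq:L}.

(i) We have $D(s,\phi'(s))=0$, $|\phi'|\le1$ and $D(s_a,a)\le\kappa$. As $D(s,\cdot)$ is convex, both $\phi'(s)$ and $p_t(s)$ lie in $A_\kappa(s)$. Apply \eqref{eq:L}.

(ii) Differentiating the mean gives $\partial_ts_a=-\kappa^{-1}\ell_a\int_Iwm_a'$. For $|a|<1$ we have $(\partial_tp_t)(s_a)=-\partial_ts_a/\partial_as_a$, and for $|a|>1$ this derivative vanishes. Change variables $s=s_a$.

(iii) The function $D(\cdot,a)$ is $2$-Lipschitz and $|I|\ge\kappa$, so $\{D(\cdot,a)\le2\kappa\}$ has length at least $\kappa$. Thus $C_0\ell_a\ge\kappa$. Choose the dyadic $J\le1$ with $J\le\kappa/(C_0\ell_a)<2J$. By \eqref{eq:lc}, $J|s-s_a|\le\kappa+D(s,a)$ on $I$, whence
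\[
D(s,a\pm J)=\max_{u\in I}\{D(s,a)-D(u,a)\mp J(s-u)\}\le2D(s,a)+2\kappa\,.
\]
So $W_{a,J}\le5(\kappa+D(\cdot,a))$, and \eqref{eq:lc} bounds the first term of (iii) by $C\kappa\ell_a^{-2}\int_Ie^{-D/\kappa}\le C\kappa/\ell_a$. For the second term, $|m_a|\le1$ gives
\[
\int_Im_a^2\phi''=-2\int_Im_am_a'D'\le\frac C{\ell_a}\int_I(1+D/\kappa)e^{-D/\kappa}|D'|\le\frac{C\kappa}{\ell_a}\,,
\]
because $D(\cdot,a)$ is monotone on each side of its minimum.

(iv) If $W_{a,J}(s)\le\lambda$, then both points $a\pm J$ lie in $A_\lambda(s)$. Hence
\[
\int_{-1}^1\sum_JJ\,\mathbf 1\{W_{a,J}(s)\le\lambda\}\dd a\le L_\lambda(s)^2\,.
\]
Since $\kappa\le W_{a,J}\le C$, we have $W_{a,J}^{-1}\le\sum_\lambda2\lambda^{-1}\mathbf 1\{W_{a,J}\le\lambda\}$, where $\lambda$ runs over at most $C\log(e/\kappa)$ values $2^i\kappa$. By \eqref{eq:L}, each value contributes at most $288$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
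The chords shorter than $\kappa$ have total volume at most $C\kappa$, so we may restrict to the union $\Omega_\kappa$ of the remaining chords. On these, put $M_a(x^\perp)=\int_Iw^0m_a'\dd s$.

Fix $a$ and $J$. Let $E$ be the set of $x^\perp$ with $J(a,I)=J$, and let $S=\int_EM_a^2\dd x^\perp$. Apply Proposition~\ref{prop:weighted} with $W=W_{a,J}$ and $m=\mathbf 1_EM_am_a$. By Proposition~\ref{prop:chord}(iii), it gives $S^2\le CJS\int_\Omega W_{a,J}^{-1}\dd x$. We divide by $S$, sum over $J$, integrate over $a$, and use (iv):
\[
\int_{-1}^1\int M_a^2\dd x^\perp\dd a\le C\log(e/\kappa)\,.
\]
By (iii) and $t\le\kappa$, we also have $\int_I(m_a'^2+t^{-1}m_a^2\phi'')\le C/t$. Proposition~\ref{prop:split} then bounds the same double integral, with $w-w^0$ in place of $w^0$, by $C\theta^2/t$. Now (ii) yields
\[
\|\partial_tp_t\|_{L^2(\Omega_\kappa)}\le C\kappa^{-1/2}\bigl(\sqrt{\log(e/\eps)}+\theta/\sqrt t\,\bigr)\,.
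\]
The integral of the right side over $(0,\eps]$ is at most $C\sqrt\kappa$. Together with (i), this gives $\|\phi_\eps'-\phi_t'\|_{L^2(\Omega_\kappa)}\le C\sqrt\kappa$ for all $0<t\le\eps$. Let $t\to0$ and sum over the $d$ coordinate directions.
\end{proof}

\section{Lower bounds in the semi-discrete setting}\label{sec:lower}
Both constructions prescribe $\phi_\eps$ through \eqref{eq:prescribe}, with a jump of order one in its gradient near $\{x_2=0\}$. We then show that the Brenier map for the same target has its jump in a different place.

\subsection{Proof of Theorem~\ref{thm:log}}
The building block is a problem on a square, with regularization $1$, in which the entropic and unregularized potentials differ greatly along one side. It is constructed in Appendix~\ref{app}.

\begin{prop}\label{prop:model}
Let $N$ be a sufficiently large power of $4$ and let $S=[0,N]^2$. There are a finite set $\cY\subset B(0;2N^{21})\subset\R^2$ and a function $\Phi(x)=\log\sum_{y\in\cY}b_ye^{\langle x,y\rangle}$ with $|\Phi(0)|\le N^{21}$ that have the following property. Put $m_y=\int_Sb_ye^{\langle x,y\rangle-\Phi(x)}\dd x$. If the Laguerre cells in $S$ of $\Psi(x)=\max_{y\in\cY}\{\langle x,y\rangle-\psi_y\}$ have areas $\tilde m_y$ with $\sum_y|m_y-\tilde m_y|\le N^{-40}$, then
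\[
\inf_{a\in\R}\ \frac1N\int_0^N|\Phi(s,0)-\Psi(s,0)-a|\dd s\ge c\sqrt{\log N}\,,
\]
where $c>0$ is an absolute constant.
\end{prop}

We place many small copies of this block along a hyperplane. In the rest of this subsection, constants may depend on $\rho$, and $\eps$ is small. After a translation, $\rho$ is $\alpha$-H\"older, with $0<\alpha\le1$, on a ball $B\subset\Omega$ centered at the origin. Let $r=\eps^{1/10}$ and let $N$ be the largest power of $4$ with $N^{50}\le r^{-\alpha}$. Then $\log N\asymp\log(1/\eps)$.

\paragraph{The target.} Consider the cubes $Q$ of the grid $r\mathbb Z^d$ that meet $\Omega$, with centers $z_Q$. Set
\[
l_Q(x)=c_0\bigl(\langle x,z_Q\rangle-\tfrac12\|z_Q\|^2\bigr)\pm\tfrac14x_2\,,\qquad y_Q=\nabla l_Q\,,
\]
where the sign is that of $x_2$ on $Q$, and $c_0>0$ is small enough that $\|y_Q\|\le\frac12$. Distinct points $y_Q$ are at least $c_0r$ apart. Writing $\dist_\infty$ for distance in the supremum norm, we have
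\[
l_Q(x)-l_{Q'}(x)\ge\tfrac12c_0r\dist_\infty(x,Q')\qquad(x\in Q)\,.
\]
Call $Q$ \emph{active} if $Q\subset B\cap\{0\le x_2\le r\}$. There are at least $cr^{1-d}$ active cubes. For such a cube, let $Q^-$ be its mirror image in $\{x_2=0\}$, and let $\iota_Q(x)=\frac Nr(x_1-q_1,x_2)$, with $q_1$ chosen so that $\iota_Q(Q)=S$. Define
\[
\phi^Q=\begin{cases}l_Q+\eps\,\Phi\circ\iota_Q&\text{if $Q$ is active,}\\ l_Q&\text{otherwise,}\end{cases}
\qquad\phi_\eps=\eps\log\sum_Qe^{\phi^Q/\eps}\,.
\]
This has the form \eqref{eq:prescribe} and so defines a target $\mu$. We call the atoms coming from $\phi^Q$ the \emph{cluster} of $Q$. They lie within $\eps r^{-3/2}$ of $y_Q$, and $|\phi^Q-l_Q|\le\eps r^{-3/2}$ on $\Omega$. It follows that $\mu$ is supported in $B(0;1)$ and that
\begin{equation}\label{eq:far}
\pi_\eps(\text{cluster of }Q\,|\,x)\le e^{-1/r}\qquad\text{if }x\in\Omega\text{ and }\dist_\infty(x,Q)\ge r^5\,.
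\end{equation}
We may assume that $\|T_\eps^\mu-T_0^\mu\|^2_{L^2(\rho)}\le r^9$, since otherwise the theorem holds at this $\eps$.

\paragraph{Most active cubes contain the block.} Let $E\subset\Omega$ consist of the points within $r^5$ of a grid hyperplane and the points that $T_0^\mu$ does not send to the cluster of their own cube. At a point of the second kind that is not of the first, \eqref{eq:far} gives $\|T_\eps^\mu-T_0^\mu\|\ge cr$. Hence $|E|\le Cr^4+Cr^7\le Cr^4$. By Markov's inequality, at least half of the active cubes satisfy
\begin{equation}\label{eq:good}
\bigl|E\cap\bigl(Q\cup Q^-\cup(T_0^\mu)^{-1}(\text{cluster of }Q)\bigr)\bigr|\le Cr^{d+3}\,.
\end{equation}
Fix such a cube. The maximum of the affine pieces of $\phi_0$ that belong to its cluster has the form $l_Q+\eps\,\Psi\circ\iota_Q$, with $\Psi$ of the type appearing in Proposition~\ref{prop:model}.

We compute the $\mu$-masses of the atoms of this cluster in two ways. Using $\pi_\eps$, \eqref{eq:far} and the H\"older bound, they are $\rho(z_Q)r^dN^{-2}m_y$, up to a total error $Cr^{d+\alpha}$. Using $T_0^\mu$ and \eqref{eq:good}, they are $\rho(z_Q)r^dN^{-2}\tilde m_y$, up to an error of the same order. Thus $\sum_y|m_y-\tilde m_y|\le CN^2r^\alpha\le N^{-40}$, and Proposition~\ref{prop:model} applies.

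The cluster of $Q^-$ is a single atom, whose affine piece in $\phi_0$ is $l_{Q^-}-a$ for some constant $a$. Put $\Gamma=\eps(\Phi-\Psi)\circ\iota_Q-a$. This function is $2\eps r^{-3/2}$-Lipschitz, and on the face $\Sigma=Q\cap Q^-$ it satisfies
\begin{equation}\label{eq:face}
\int_\Sigma|\Gamma|\ge c\,r^{d-1}\eps\sqrt{\log N}\,.
\end{equation}

\paragraph{From potentials to maps.} Call $x\in\Sigma$ \emph{good} if the line through $x$ in direction $e_2$ contains points $x^+\in Q\setminus E$ and $x^-\in Q^-\setminus E$ within distance $r^2$ of $x$. By \eqref{eq:good}, all but a fraction $Cr^2$ of $\Sigma$ is good. The oscillation of $\Gamma$ on $\Sigma$ is at most $C\eps r^{-1/2}$. So \eqref{eq:face} remains true, with a smaller $c$, when the integral is restricted to good points.

Let $x$ be good and put $u=\phi_\eps-\phi_0$. By \eqref{eq:far} and the Lipschitz bound on $\Gamma$,
\[
u(x^+)-u(x^-)=\Gamma(x)+O(\eps)\,.
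\]
Let $a_-$ and $a_+$ be the second coordinates of $y_{Q^-}$ and $y_Q$, so that $a_+-a_-\ge\frac12$. On the segment $[x^-,x^+]$, each of $\partial_2\phi_0$ and $\partial_2\phi_\eps$ is within $C\eps$, in $L^1$, of a function with values in $\{a_-,a_+\}$:
\begin{itemize}
\item The function $\partial_2\phi_0$ is monotone, and its values are second coordinates of atoms. Given its values at $x^\pm$, it stays within $\eps r^{-3/2}$ of $\{a_-,a_+\}$. The segment has length at most $2r^2$.
\item For $\partial_2\phi_\eps$, \eqref{eq:far} shows that only the clusters of $Q$ and $Q^-$ matter. The logarithm of the ratio of their probabilities is $(\phi^Q-\phi^{Q^-})/\eps$, which has slope at least $1/(4\eps)$.
\end{itemize}
The difference $f$ of two functions with values in $\{a_-,a_+\}$ satisfies $f^2\ge|f|/2$. All the functions involved are bounded, so
\[
\int_{[x^-,x^+]}(\partial_2u)^2\ge\tfrac12|u(x^+)-u(x^-)|-C\eps\ge\tfrac12|\Gamma(x)|-C\eps\,.
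\]
Integrating over the good points and summing over the cubes that satisfy \eqref{eq:good}, we obtain
\[
\|T_\eps^\mu-T_0^\mu\|_{L^2(\rho)}^2\ge c\,\eps\sqrt{\log N}-C\eps\,.
\]
This proves Theorem~\ref{thm:log}.\qed

\subsection{Proof of Theorem~\ref{thm:power}}
We now let the source oscillate at the same scale as the atoms. Define
\[
q(s)\defeq\frac{\sum_{k<0}e^{-(k+1/2-s)^2/2}}{\sum_{k\in\mathbb Z}e^{-(k+1/2-s)^2/2}}\,.
\]
This function is strictly decreasing, satisfies $q(s)+q(-s)=1$, and has Gaussian decay at $+\infty$.

\begin{prop}\label{prop:ratchet}
Let $\eta:\R\to[-\frac12,\frac12]$ be continuous and let $\rho(x)=2^{-d}(1+\eta(x_1)x_2)$ on $[-1,1]^d$. Let $\ell$ be small and let $\tau\ge\ell^3$. Suppose that
\[
\tau_j\defeq\frac\ell2\int_0^\infty q(s)\bigl(\eta(j\ell+s\ell)-\eta(j\ell-s\ell)\bigr)\dd s\ge\tau\qquad\text{for all }j\in\mathbb Z\,.
\]
Then some finitely supported $\mu$ in $B(0;3)$ satisfies $\|T_{\ell^2}^\mu-T_0^\mu\|^2_{L^2(\rho)}\ge c\tau$. The constant $c$ and the threshold on $\ell$ are absolute.
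\end{prop}
\begin{proof}
The target will lie in the plane of the first two coordinates, so we may take $d=2$. Apply \eqref{eq:prescribe} with regularization $\ell^2$, atoms $y=((k+\frac12)\ell,\pm1)$ with $|y_1|\le2$, and weights $b_y=e^{-y_1^2/(2\ell^2)}$. Given $x$, the two coordinates of $Y$ are independent, and
\[
\mathbb P(Y_1<j\ell\,|\,x)=q(x_1/\ell-j)+O(\ell^4)\,,\qquad\E[Y_2|x]=\tanh(x_2/\ell^2)\,.
\]

The Brenier potential is $\max\{\phi_+(x_1)+x_2,\ \phi_-(x_1)-x_2\}$, where $\phi_\pm$ are convex and piecewise affine. Every atom has positive mass, so $\phi_\pm'$ jumps from $(j-\frac12)\ell$ to $(j+\frac12)\ell$ at some point $s_j^\pm$. The second coordinate of $T_0^\mu$ is the sign of $x_2-z(x_1)$, where $z=(\phi_--\phi_+)/2$. Between $x_2=0$ and $x_2=z(x_1)$, the second coordinates of the two maps differ by at least $1$. It therefore suffices to prove that
\[
Z\defeq\int_{-1}^1\min\{|z|,1\}\dd x_1\ge c\tau\,.
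\]

For $|j\ell|\le\frac12$, compute $4\mu(y_1<j\ell,\ y_2=\pm1)$ from each of the two couplings. Integrating out $x_2$ gives
\[
\int_{-1}^{s_j^\pm}\bigl(1\pm\tfrac12\eta\bigr)+O(Z)=\int_{-1}^1\bigl(1\pm\tfrac12\eta(x_1)\bigr)q(x_1/\ell-j)\dd x_1+O(\ell^4)\,.
\]
By the symmetry and decay of $q$, this becomes
\[
\int_{j\ell}^{s_j^\pm}\bigl(1\pm\tfrac12\eta\bigr)=\pm\tau_j+O(Z+\ell^4)\,.
\]
Suppose that $Z\le c_1\tau$ for a small absolute constant $c_1$, since otherwise we are done. Then $s_j^+-s_j^-\ge\tau/2$, and $|s_j^\pm-j\ell|\le C\ell$ because $\tau_j\le C\ell$. The points $s_j^\pm$ increase with $j$, so on $[-\frac14,\frac14]$
\[
z'=\frac\ell2\sum_{|j\ell|\le1/2}\mathbf 1_{(s_j^-,s_j^+)}\,.
\]
Thus $z$ is nondecreasing there, and $z(\frac18)-z(-\frac18)\ge c\tau$. Consequently $|z|\ge c\tau/2$ on $[-\frac14,-\frac18]$ or on $[\frac18,\frac14]$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
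If $\eps\le\ell^2/3$, multiplying the target of Proposition~\ref{prop:ratchet} by $\eps/\ell^2$ gives $\Bias_\rho(\eps)\ge c(\eps/\ell^2)^2\tau$. Also $I_0\defeq\int_0^\infty q(s)\sin(2\pi s)\dd s$ is positive, because $q$ is strictly decreasing.

For the first claim, take $\ell=\sqrt{3\eps}$ and $\eta(s)=\frac\theta2\sin(2\pi s/\ell)$. Then $\tau_j=\theta\ell I_0/2$.

For the second, take $\eta(s)=\sum_{k\ge1}b^{-\alpha k}\sin(2\pi b^ks)$, where $b$ is a large integer depending on $\alpha$. This Weierstrass function is $\alpha$-H\"older and is bounded by $\frac12$. For $\ell=b^{-n}$, the term $k=n$ contributes $I_0\ell^{1+\alpha}$ to $\tau_j$. Bounding the earlier terms by their Lipschitz constants and the later ones by their supremum norms, we see that the rest contribute at most
\[
C\ell^{1+\alpha}\sum_{i\ge1}\bigl(b^{-(1-\alpha)i}+b^{-\alpha i}\bigr)\le\tfrac12I_0\ell^{1+\alpha}
\]
in absolute value. Given $\eps$, choose the largest $n$ with $\ell^2\ge3\eps$.
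\end{proof}

\section{Conclusion}
For log-concave sources bounded above and below on a convex body in dimension at least two, the worst-case $L^2$ bias of the entropic Brenier map is of order $\eps^{1/2}\log^{1/4}(1/\eps)$. Over all densities with such bounds, it is of order $\eps^{1/4}$. For a fixed H\"older exponent $\alpha\in(0,1)$, our results place the best uniform exponent between $1/4$ and $(1+\alpha)/4$, and we have not determined it. We have also not treated sources with unbounded support, or the dependence of the constants on the dimension.

\appendix
\section{Proof of Proposition~\ref{prop:model}}\label{app}
All constants here are absolute. Write $N=4^{n+1}$ and $A=N^{20}$. Divide $S$ into unit squares $K=(i,j)$, $0\le i,j<N$, with centers $z_K$. Each square will carry one atom or two, according to a pattern $\sigma_K\in\{0,1\}$.

\paragraph{Step 1: the pattern.} Let $\Delta_1f(K)=\sum(f(K)-f(K'))$, summed over the left and right neighbors $K'$ of $K$ in $S$. Define $\Delta_2$ in the same way with the upper and lower neighbors. The functions $\chi_k(i)=\cos(\pi k(i+\frac12)/N)$, $0\le k<N$, are orthogonal eigenvectors of $\Delta_1$, with eigenvalues $\lambda_k=4\sin^2(\pi k/(2N))$. We use a classical Riesz product \citep[see][]{Zyg59},
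\[
\Theta\defeq\operatorname{Im}\prod_{p=1}^n\Bigl(1+\frac{\sqrt{-1}}{\sqrt n}\,\chi_{4^p}\Bigr)\,.
\]
Clearly $|\Theta|\le\sqrt e$. A product of two or more distinct factors $\chi_{4^p}$ involves only frequencies in $(0,N)$ that are not powers of $4$. So $\Theta$ has mean zero, and its coefficient on each $\chi_{4^p}$ is $n^{-1/2}$.

Let $f$ be the mean-zero solution of
\begin{equation}\label{eq:f}
(\Delta_1+\Delta_2)f(i,j)=\Theta(i)\mathbf 1_{j=0}\,.
\end{equation}
The spectral gap is $\lambda_1\ge cN^{-2}$, so $\sum_K|f(K)|\le CN^4$.

For $k=4^p$, the coefficient of $\Delta_1f(\cdot,j)$ on $\chi_k$ is $n^{-1/2}g_k(j)$, where $(\lambda_k+\Delta_2)g_k=\lambda_k\mathbf 1_{j=0}$. Thus $\sum_jg_k(j)=1$, and $g_k(j)$ is proportional to $\cosh(\omega_k(N-\frac12-j))$, where $2\cosh\omega_k-2=\lambda_k$. Since $\omega_k\asymp k/N$, we get $g_k(j)\ge ck/N$ for $j<N/k$. Pairing row $j$ with $\chi_k$ gives
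\[
\sum_i|\Delta_1f(i,j)|\ge\frac{ck}{\sqrt n}\qquad\text{for }\frac N{4k}\le j<\frac Nk\,.
\]
These ranges of $j$ are disjoint for $p=1,\dots,n$. Set $\sigma_K=\mathbf 1\{\Delta_1f(K)>0\}$. Since $\Delta_1f$ sums to zero,
\begin{equation}\label{eq:gain}
\sum_K\sigma_K\Delta_1f(K)=\tfrac12\sum_K|\Delta_1f(K)|\ge cN\sqrt n\,.
\end{equation}

Now put
\[
l_K(x)=A\bigl(\langle x,z_K\rangle-\tfrac12\|z_K\|^2\bigr)\,,\qquad
\Phi(x)=\log\sum_Ke^{l_K(x)}\cosh\bigl(\sigma_K(x_1-z_{K,1})\bigr)\,.
\]
The atoms are $Az_K\pm\sigma_Ke_1$, and the stated bounds on $\cY$ and $\Phi(0)$ hold.

\paragraph{Step 2: first-order formula for the masses.} Let $N\le P\le N^7$ and $\delta=8P/A$. Let $v_K$ be $1$-Lipschitz functions with $|v_K|\le P$ on $S$. Let $\pi_K(x)$ be either the probabilities proportional to $e^{l_K+v_K}$ or the indicators of the maximizer of $l_K+v_K$. We claim that in both cases
\begin{equation}\label{eq:lin}
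\int_S\pi_K=1+\frac1A\sum_{K'\sim K}\int_{K\cap K'}(v_K-v_{K'})+O(\delta^2)\,,
\end{equation}
where $K'\sim K$ means that the two squares share a side.

For $x\in K$ we have $l_K-l_{K'}\ge\frac A2\dist_\infty(x,K')$. Hence squares at distance at least $\delta$ from $x$ receive total weight at most $N^2e^{-2P}$, which is negligible. In particular,
\begin{equation}\label{eq:L1}
\|\pi_K-\mathbf 1_K\|_{L^1(S)}\le C\delta\,.
\end{equation}
The $\delta$-neighborhoods of the vertices of $K$ contribute $O(\delta^2)$ to both sides of \eqref{eq:lin}. Near the rest of a side $K\cap K'$, only $K$ and $K'$ compete. There, up to a negligible error, $\pi_K=H(As+b+O(\delta))$. Here $s$ is the signed distance into $K$, $b$ is the value of $v_K-v_{K'}$ at the nearest point of the side, and $H$ is the logistic or the Heaviside function. In either case $H$ is monotone and $H(u)+H(-u)=1$ for $u\neq0$, so
\[
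\int_{-\delta}^\delta(\pi_K-\mathbf 1_{s>0})\dd s=\frac{b+O(\delta)}A\,.
\]
This proves \eqref{eq:lin}.

\paragraph{Step 3: a rough description of $\Psi$.} Let
\[
\Psi^0=\max_K\{l_K+\sigma_K|x_1-z_{K,1}|\}=\max_y\{\langle x,y\rangle-\psi^0_y\}\,,
\]
and let $m_y^0$ be the areas of its Laguerre cells. By \eqref{eq:L1} with $P=N$ and by symmetry, both $m_y$ and $m_y^0$ equal $1/(1+\sigma_K)+O(N/A)$ for each atom $y$ of $K$. Therefore $\sum_y|m_y^0-\tilde m_y|\le CN^3/A$.

Order the numbers $\psi_y^0-\psi_y$. Suppose that two consecutive values differ by $\tau>0$, and let $\cY_1$ be the set of atoms above this gap. The function
\[
g=\max_{y\notin\cY_1}\{\langle x,y\rangle-\psi_y^0\}-\max_{y\in\cY_1}\{\langle x,y\rangle-\psi_y^0\}
\]
is $CAN$-Lipschitz. Up to null sets, $\{g<0\}$ is the union of the $\Psi^0$-cells of $\cY_1$, while $\{g<\tau\}$ is contained in the union of the $\Psi$-cells of $\cY_1$. So $\{0<g<\tau\}$ has area at most $CN^3/A$, and each of $\{g<0\}$ and $\{g\ge\tau\}$ has area at least $\frac14$. By the relative isoperimetric inequality in the square and the coarea formula,
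\[
c\tau\le\int_{\{0<g<\tau\}}\|\nabla g\|\le CN^4\,.
\]
There are at most $2N^2$ atoms, so $\psi^0-\psi$ has oscillation at most $CN^6$. After adding a constant to $\Psi$, we can thus write
\[
\Psi=\max_K\{l_K+\tilde v_K\}\,,\qquad\tilde v_K=c_K+\sigma_K|x_1-s_K|\,,\qquad|\tilde v_K|\le N^7\text{ on }S\,.
\]
From now on $P=N^7$, so that $\delta=8N^{-13}$. If $\sigma_K=1$, then by \eqref{eq:L1} the cell of the left atom of $K$ has area $|K\cap\{x_1<s_K\}|+O(\delta)$. This area is also $\frac12+O(\delta)$, so $s_K=z_{K,1}+O(\delta)$.

\paragraph{Step 4: the discrete Poisson equation.} Let $v_K=\sigma_K\log\cosh(x_1-z_{K,1})$ and $u_*(s)=\log\cosh s-|s|$. Then
\[
v_K-\tilde v_K=\sigma_Ku_*(x_1-z_{K,1})-c_K+O(\delta)\,.
\]
Let $\bar u$ be the mean of $u_*$ on $[-\frac12,\frac12]$, and put $U_K=\sigma_K\bar u-c_K$ and $\beta=\bar u-u_*(\frac12)$. Since $u_*$ is strictly decreasing in $|s|$, we have $\beta>0$. Up to $O(\delta)$, the mean of $v_K-\tilde v_K$ is $U_K$ on the top and bottom sides of $K$, and $U_K-\beta\sigma_K$ on its left and right sides.

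Apply \eqref{eq:lin} to $\Phi$ and to $\Psi$, and subtract. By hypothesis the two masses differ by at most $A^{-2}$, so
\[
(\Delta_1+\Delta_2)U=\beta\,\Delta_1\sigma+O(A\delta^2)=\beta\,\Delta_1\sigma+O(N^{-6})\,.
\]
Pairing with $f$ and using \eqref{eq:f} and \eqref{eq:gain} gives
\[
\sum_i\Theta(i)\,U_{(i,0)}\ge cN\sqrt n-O(N^{-2})\,.
\]
On the bottom side of $K=(i,0)$, the function $\Phi-\Psi$ equals $v_K-\tilde v_K$ up to a negligible error, except within $\delta$ of the endpoints, where both are $O(P)$. Its integral over that side is therefore $U_{(i,0)}+O(N^{-6})$. Since $\Theta$ has mean zero and $|\Theta|\le\sqrt e$, every $a\in\R$ satisfies
\[
\sqrt e\int_0^N|\Phi(s,0)-\Psi(s,0)-a|\dd s\ge cN\sqrt n-O(N^{-2})\,.
\]
This proves the proposition.\qed

\end{document}
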